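# With the best asexual inheritance, selection is half as efficient as an ideal breeder in large Wright–Fisher populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite population has only noisy evidence about its environment, namely which individuals reproduced. We determine how much of this evidence natural selection can use. We study asexual Wright–Fisher populations of size $N$ with finitely many types and frequency-independent fitness. Any inheritance system that is blind to the environment is allowed, and the benchmark is a breeder who observes every birth and assigns every type. To leading order in the strength of selection, and at a given expected composition, the largest rate of information gain by a genome is proportional to $N_*=(N-1)^2/(2N-1)$. The breeder's coefficient lies between $N-1$ and $N$. The same number governs growth. Over bounded constant environments with $n$ types, the minimax regret of selection is asymptotic to $v_n\sqrt{T/N_*}$ as the horizon $T$ grows, where $v_n$ depends only on $n$. As $N$ then grows, its ratio to the breeder's minimax regret tends to $\sqrt2$. Finally, if $N\ge3$ and fitness ratios are at most $(N-1)^2$, a blind inheritance system has regret $O(\sqrt{T\log T})$ against the best single type for every environmental sequence fixed in advance. The systems that attain these regret bounds are tuned to $N$ and $T$ and carry a heritable record of ancestral types.

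natural selection | genetic drift | information theory | learning theory

**Significance.** Genetic drift is usually taken to set a floor on the fitness differences that selection can resolve. In the asexual Wright–Fisher model, we show that this floor depends on the inheritance system: lineages that remember the types of their ancestors can get below it without sensing the environment. A different limit holds for every blind inheritance system. Over long periods in an unknown constant environment, a large population needs twice as many individuals to match the worst-case performance of an ideal breeder.

---

Kimura related the information gained in an allele substitution to the growth forgone while it takes place (1), and Worden developed this relation into a speed limit (2). Building on the connection between selection and multiplicative weights (3), McGee et al. (4) identified the forgone growth with regret. They bounded information gain by regret, proved a no-regret guarantee for stationary targets, and compared regret bounds across learning rates. Behind their analysis is a broader question: how close does selection come to the best possible learner?

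Their populations are infinite, so one generation reveals all relative fitnesses exactly. In a finite population the evidence is limited, and selection can be judged against a learner that uses all of it. The usual models fare badly in this comparison. Without mutation, a type with an advantage of order $1/N$ is often lost, and worst-case regret grows linearly in time. Classical mutation–selection–drift equilibria also carry a permanent load (5, 6). The failure to resolve small fitness differences is known as the drift barrier (7).

Earlier work gives partial answers. Mustonen and Lässig (8) and Hledík et al. (9) bound information gain in finite populations by quantities proportional to $N$. Celis et al. (10) and Lazarsfeld and Alistarh (11) bound the regret of finite populations of memoryless imitators. The adversarial guarantee of ref. 11 covers horizons logarithmic in population size, and its protocol has linear regret over long horizons. Xue and Leibler (12) and Nakashima and Kobayashi (13) showed, in models without drift, that lineages can learn from the phenotypes of their ancestors. We use their idea in our constructions.

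Here we optimize over all blind asexual inheritance systems. We first find the largest rate at which a genome can gain information under weak selection. We then show that this rate determines the leading term of minimax regret in constant environments. Finally, we obtain a no-regret guarantee at fixed population size in changing environments. Proofs are in the Appendix.

## Selection and Breeding in a Finite Population

Fix a population size $N\ge2$ and a number of types $n\ge2$. An environment $s$ is a sequence of vectors $s^t\in\mathbb R^n$, fixed in advance, and type $i$ has fitness $e^{s_i^t}$ in generation $t$. Write $x^t$ for the type frequencies and $\bar W^t=\sum_i x_i^te^{s_i^t}$ for the mean fitness. Each member of generation $t+1$ independently chooses one parent in generation $t$, with probability proportional to fitness.

We compare two kinds of learner, which differ in how types are determined.

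An **inheritance system** consists of a standard Borel space of heritable states, a map from states to types, and a Markov kernel that gives the state of an offspring from that of its parent. The kernel acts independently on different offspring. Generation 1 consists of $N$ offspring of a founder whose state may be random. The system is *blind*: none of these ingredients depends on $s$. A state may include a genome of any length, mutation modifiers, epigenetic marks, a clock, or a record of earlier states. An individual has no access to its fitness, its number of siblings, or the composition of the population.

A **breeder** assigns the types of all $N$ individuals in each generation, by any randomized rule based on the complete history of types and parentage. The breeder is not told $s$. Every inheritance system is a special case, since a breeder can keep track of its states on paper.

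Following ref. 4, we measure performance by cumulative log growth. The **regret** against the best single type is

$$R^T(s)=\max_i\sum_{t=1}^T s_i^t-E_s\sum_{t=1}^T\log\bar W^t. \tag{1}$$

A subscript $0$ will denote neutrality, $s=0$.

## The Information That a Genome Can Acquire

Choose a member of generation $T+1$ at random. Its *ancestral line* is the sequence of states of its ancestors. Let $I^T(s)$ be the Kullback–Leibler (KL) divergence of the law of this line under $s$ from its neutral law. This is an upper bound on the information in the individual's own state, which is the genotype-level information of ref. 9. The two are equal when the state records its past.

Let $J^T(s)$ be the corresponding divergence for a breeder's complete record. Write $\mathrm{Var}_p(h)$ for the variance of $h_i$ when $i$ has distribution $p$, and let $p^t=E_0x^t$ be the expected composition. For weak selection $s^t=\varepsilon h^t$ (*Appendix A.1*),

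$$J^T(\varepsilon h)=\frac{\varepsilon^2}{2}\,N\sum_{t=1}^TE_0\mathrm{Var}_{x^t}(h^t)+O(\varepsilon^3). \tag{2}$$

The right side is the weak-selection form of the bound of Hledík et al. (9). The quantity $NE_0\mathrm{Var}_{x^t}(h^t)$ is at most $N\,\mathrm{Var}_{p^t}(h^t)$. It equals $(N-1)\mathrm{Var}_{p^t}(h^t)$ if the breeder draws types independently from $p^t$. For a genome, the sharp coefficient is

$$N_*=\frac{(N-1)^2}{2N-1}.$$

It is attained by the **switching system** with composition $p$. Generation 1 draws its types independently from $p$. Afterward, each offspring redraws its type from $p$ with probability $1/N$ and otherwise keeps its parent's type. Each state records the types of its ancestors.

**Theorem 1** (*Appendix A.2*). *Fix $T$ and $h^1,\dots,h^T\in\mathbb R^n$. For every inheritance system, as $\varepsilon\to0$,*

$$I^T(\varepsilon h)\le\frac{\varepsilon^2}{2}\,N_*\sum_{t=1}^T\mathrm{Var}_{p^t}(h^t)+O(\varepsilon^3). \tag{3}$$

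*If $h^t=h$ is constant, the switching system with composition $p$ satisfies*

$$I^T(\varepsilon h)\ge\frac{\varepsilon^2}{2}\,N_*(T-N)\mathrm{Var}_p(h)+O(\varepsilon^3).$$

The bound reflects a conflict between two time scales. A variant that changes again quickly is exposed to little selection. A variant that persists is eventually fixed or lost by drift, after which it is no longer being compared with anything. The best systems forget their type at exactly the rate at which two lineages coalesce.

## The Same Constant Determines Minimax Regret

Theorem 1 does not settle the question of growth. A population holds many genomes, the information in them has to be put to use, and selection need not be weak. The next result accounts for all three.

Fix $\sigma>0$ and consider constant environments $s^t=s\in[0,\sigma]^n$. Define

$$\mathcal R^T_{\rm sel}=\inf_{\text{inheritance systems}}\ \sup_s R^T(s),\qquad \mathcal R^T_{\rm br}=\inf_{\text{breeders}}\ \sup_sR^T(s).$$

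In both cases the learner may be designed with knowledge of $N$, $n$, $\sigma$ and $T$.

**Theorem 2** (*Appendixes B and C*). *For each $n\ge2$ there is a constant $v_n\in[1/4,\infty)$ such that, for every fixed $N\ge2$ and $\sigma>0$, as $T\to\infty$,*

$$\mathcal R^T_{\rm sel}=(v_n+o(1))\sqrt{T/N_*}, \tag{4}$$

$$(v_n-o(1))\sqrt{T/N}\ \le\ \mathcal R^T_{\rm br}\ \le\ (v_n+o(1))\sqrt{T/(N-1)}. \tag{5}$$

*Hence every limit point of $\mathcal R^T_{\rm sel}/\mathcal R^T_{\rm br}$ lies between $\sqrt{(N-1)/N_*}$ and $\sqrt{N/N_*}$. Both numbers tend to $\sqrt2$ as $N\to\infty$.*

The constant $v_n$ is the value of a Gaussian allocation game defined in *Appendix B.1*, and it cancels in the comparison. The game is analogous to the diffusion limits of bandit problems (14, 15).

Eq. 4 shows that regret per generation can vanish uniformly over these environments, even when $N=2$. The lower bound comes from fitness differences of order $(NT)^{-1/2}$, far below the drift barrier when $T\gg N$.

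The construction separates the trait that is tested from the record of the test. A switch of type is a short experiment, and drift nearly decides its outcome. Selection nevertheless biases, slightly, the types found along the surviving line. A heritable tally accumulates these biases, and drift cannot erase the older part of the tally because every living individual has inherited it. Common ancestry thus brings the population to agree on a single record, which can guide its later composition.

## No-Regret Learning Under Arbitrary Environmental Change

The same mechanism works when fitnesses change from one generation to the next.

**Theorem 3** (*Appendix D*). *Fix $N\ge3$, $n\ge2$ and $0<\sigma\le2\log(N-1)$. There is a constant $C$ such that, for each $T\ge2$, some inheritance system satisfies*

$$R^T(s)\le C\sqrt{T\log T} \tag{6}$$

*for every sequence $s^1,\dots,s^T\in[0,\sigma]^n$ fixed in advance.*

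By Eq. 5, no breeder can improve the dependence on $T$ by more than a factor of order $\sqrt{\log T}$.

## Discussion

Table 1 collects the comparison. In a large Wright–Fisher population, asexual selection with the best inheritance system performs like an ideal breeder with half as many individuals. This holds both for weak-selection information and for long-run minimax regret.

**Table 1. Selection and breeding in a population of size $N$**

| | Best inheritance system | Best breeder |
|---|---|---|
| Weak-selection information coefficient $\kappa$ | $(N-1)^2/(2N-1)$ | between $N-1$ and $N$ |
| Leading minimax regret, constant environments | $v_n\sqrt{T/N_*}$ | between $v_n\sqrt{T/N}$ and $v_n\sqrt{T/(N-1)}$ |

The limits on information and regret apply to every blind asexual inheritance system, however elaborate. The regret guarantees are existence results. Their systems carry a clock, a record of ancestral types and, for Theorem 2, a random seed inherited from the founder. These are copied without error or cost. We do not claim that real organisms have such systems or would evolve them.

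Several questions remain open. We have not found the sharp constant for changing environments. Theorem 3 compares the population with the best single type, whereas ref. 4 also considers mixed compositions and frequency dependence. Finally, the proof of Eq. 3 relies on each individual having one line of ancestors. How much of the missing half can be recovered with two parents is not determined here.

## Appendix

Put $\lambda=1-1/N$, so that $N_*=\lambda^2/(1-\lambda^2)$. Let $e_i$ be the $i$th unit vector and $\Sigma(p)=\mathrm{diag}(p)-pp^\top$. Then $h^\top\Sigma(p)h=\mathrm{Var}_p(h)$, which is concave in $p$. The symbol $\preceq$ denotes the positive semidefinite order.

### A. Information Along an Ancestral Line

**A.1. Likelihood ratios.** Fitness affects only the choice of parents. For a member $c$ of generation $t+1$, let $i(c)$ be the type of its parent. For any learner, the likelihood ratio of the complete history under $\varepsilon h$, relative to neutrality, is $\prod_t\prod_c e^{\varepsilon h^t_{i(c)}}/\bar W^t$. Its logarithm is

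$$\sum_t\Big[\varepsilon\,h^t\cdot U_t-\frac{\varepsilon^2}{2}N\,\mathrm{Var}_{x^t}(h^t)+O(\varepsilon^3)\Big],\qquad U_t=\sum_c\big(e_{i(c)}-x^t\big). \tag{7}$$

Under neutrality the $U_t$ are bounded martingale differences with conditional covariance $N\Sigma(x^t)$.

The likelihood ratio of any part $\mathcal D$ of the history is the conditional expectation of the complete ratio. Over a fixed number of generations it therefore equals

$$1+\varepsilon S_{\mathcal D}+O(\varepsilon^2),\qquad S_{\mathcal D}=\sum_th^t\cdot E_0[U_t\mid\mathcal D], \tag{8}$$

uniformly over outcomes and learners. Since the ratio has mean one, the KL divergence for $\mathcal D$ is $\frac12\varepsilon^2E_0S_{\mathcal D}^2+O(\varepsilon^3)$. Taking $\mathcal D$ to be the complete record gives Eq. 2.

**A.2. Proof of Theorem 1.** We work under neutrality, where all parent choices are independent and uniform. Let $A_0,\dots,A_T$ be the states on the ancestral line, with $A_0$ the founder. They form a Markov chain with the given kernel, and the type of $A_t$ has law $p^t$. Let $g_t$ be the value of $h^t$ at that type, and set

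$$m_{u,t}=E_0[g_t\mid A_0,\dots,A_u],\qquad d_{u,t}=m_{u,t}-m_{u-1,t}\quad(1\le u\le t).$$

Condition on the line, including the positions of its members. A member of generation $t+1$ off the line chooses its parent uniformly, independently of the line and of the states in generation $t$. Its contribution to $E_0[U_t\mid\text{line}]$ is zero. Only the member on the line contributes, so

$$h^t\cdot E_0[U_t\mid\text{line}]=g_t-E_0[h^t\cdot x^t\mid\text{line}].$$

To evaluate the last term, choose a uniform member of generation $t$. Let $j\le t$ be the last generation in which its ancestry lies on the line. Then $j$ is independent of the line, and $P(j<u)=\lambda^{t-u+1}$ for $1\le u\le t$. Given $j$ and the line, this individual's state is obtained from $A_j$ by $t-j$ fresh steps of the kernel. Its expected value of $h^t$ is thus $m_{j,t}$. Since $g_t-m_{j,t}=\sum_{u=j+1}^td_{u,t}$, we obtain

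$$S_{\rm line}=\sum_{u=1}^T\ \sum_{t=u}^T\lambda^{t-u+1}d_{u,t}. \tag{9}$$

This depends only on the states along the line. The inner sums are martingale differences in $u$. Orthogonality and the Cauchy–Schwarz inequality give

$$E_0S_{\rm line}^2\le\frac{\lambda^2}{1-\lambda^2}\sum_{t=1}^T\sum_{u=1}^tE_0d_{u,t}^2\le N_*\sum_{t=1}^T\mathrm{Var}_{p^t}(h^t). \tag{10}$$

This proves Eq. 3.

For the switching system, let $\zeta_t=e_i-p$, where $i$ is the type of $A_t$, and put $\zeta_0=0$. The vectors $\nu_u=\zeta_u-\lambda\zeta_{u-1}$ are martingale differences. Their covariance is $\Sigma(p)$ for $u=1$ and $(1-\lambda^2)\Sigma(p)$ afterward. For constant $h$ we have $d_{u,t}=\lambda^{t-u}h\cdot\nu_u$. With $U=\sum_tU_t$, Eq. 9 becomes

$$E_0[U\mid\text{line}]=\frac{\lambda}{1-\lambda^2}\sum_{u=1}^T\big(1-\lambda^{2(T-u+1)}\big)\nu_u=\frac{\lambda}{1+\lambda}\sum_{t=1}^T\zeta_t+O(1), \tag{11}$$

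where the error is bounded in terms of $N$ alone. The first expression gives

$$E_0S^2_{\rm line}\ge N_*\mathrm{Var}_p(h)\sum_{k=1}^T(1-\lambda^{2k})^2\ge N_*(T-2N_*)\mathrm{Var}_p(h).$$

Since $2N_*\le N$, the proof is complete. ∎

**A.3. The living population adds little to one line.**

**Lemma 1.** *Start an inheritance system from any $N$ fixed states in generation 1. Let $\bar p=b^{-1}\sum_{t=1}^bE_0x^t$. Let $\hat U$ be the neutral conditional expectation of $U=\sum_{t=1}^bU_t$ given all states in generation $b+1$. Then*

$$E_0\hat U\hat U^\top\preceq N_*b\,\Sigma(\bar p)+C_N\sqrt b\ \mathrm{Id},$$

*where $C_N$ depends only on $N$.*

*Proof.* Fix a unit vector $h$ and repeat the calculation in A.2, with $A_0$ trivial and $A_1$ uniform among the initial states. The only change occurs when the sampled ancestry never meets the line, which has probability $\lambda^t$. Eq. 9 therefore holds up to an error of at most $2\sum_t\lambda^t\le2N$. By Eq. 10 and concavity,

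$$\big\|h\cdot E_0[U\mid\text{line}]\big\|_2\le\sqrt{N_*b\,\mathrm{Var}_{\bar p}(h)}+2N.$$

Let the *tree* consist of generation $b+1$ and all its ancestors, with their states and parent links. Given the tree, the parent choices of individuals outside it are still independent and uniform, and their states are generated by fresh steps of the kernel.

If generation $t+1$ contains only one member of the tree, then the tree coincides with the line up to that generation. The calculation in A.2 then gives $E_0[U_t\mid\text{tree}]=E_0[U_t\mid\text{line}]$. Let $K$ be the number of other values of $t$. Two lineages merge with probability $1/N$ per generation, so $P(K>k)\le N^2\lambda^k$. Since $|h\cdot U_t|\le2N$,

$$\big\|h\cdot E_0[U\mid\text{tree}]-h\cdot E_0[U\mid\text{line}]\big\|_2\le4N\|K\|_2,$$

which is bounded in terms of $N$. The tree determines the states in generation $b+1$, so $\|h\cdot\hat U\|_2\le\|h\cdot E_0[U\mid\text{tree}]\|_2$. Combine these bounds and square. ∎

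### B. Lower Bounds on Regret

**B.1. The Gaussian game.** For $h\in\mathbb R^n$ put $\Delta(h,p)=\max_ih_i-p\cdot h$. A *strategy of duration $u$* has finitely many stages, with fixed lengths $\delta_j>0$ summing to $u$. At stage $j$ it chooses a composition $p_j$ as a randomized function of earlier observations. It then observes

$$Y_j\sim\mathcal N\big(\delta_j\Sigma(p_j)h,\ \delta_j\Sigma(p_j)\big).$$

Its regret is $\rho(h)=E_h\sum_j\delta_j\Delta(h,p_j)$. Define

$$v_n=\sup_{H\subset\mathbb R^n\text{ finite}}\ \ \inf_{\text{strategies of duration }1}\ \ \max_{h\in H}\rho(h).$$

For duration 1, the KL divergence between the laws under $h$ and $h'$ is at most $\frac12\max_p\mathrm{Var}_p(h-h')$. Pinsker's inequality has two consequences.

First, the laws under $e_1$ and $-e_1$ are within total variation $1/2$. Since $\Delta(e_1,p)+\Delta(-e_1,p)=1$, we get $\rho(e_1)+\rho(-e_1)\ge1/2$, and so $v_n\ge1/4$.

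Second, $\rho$ is Lipschitz on bounded sets, uniformly over strategies. Taking $H$ to be a fine net, we find for any $M,\epsilon>0$ a strategy with

$$\sup_{h\in[-M,0]^n}\rho(h)\le\min(v_n+\epsilon,\,M). \tag{12}$$

**B.2. A smooth potential.** Fix a finite $H$. For weights $z\in(0,\infty)^H$ write $|z|=\sum_hz_h$, and set

$$c(p,z)=\sum_hz_h\Delta(h,p),\qquad V(u,z)=\inf_{\text{duration }u}\ \sum_hz_h\rho(h).$$

Finitely many strategies can be run on a common refinement of their stages. The set of regret vectors is therefore convex. By the minimax theorem, $v_n$ is the supremum of $V(1,z)$ over $H$ and $|z|=1$.

The function $V$ is concave and homogeneous of degree one in $z$. It is nondecreasing in each argument, and $0\le V\le C_Hu|z|$. For every $p$ and $\delta>0$,

$$V(u+\delta,z)\le\delta\,c(p,z)+E\,V(u,zL). \tag{13}$$

Here $zL$ is the coordinatewise product, $L_h=\exp\big(h\cdot Y-\frac\delta2\mathrm{Var}_p(h)\big)$, and $Y\sim\mathcal N(0,\delta\Sigma(p))$. To see this, play $p$ for one stage and continue nearly optimally for the updated weights $zL$. Finitely many continuations suffice to any given accuracy, because the set of regret vectors is bounded.

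We smooth $V$ by averaging, as in Krylov's method (16). Let $\xi_0$ and $\xi_h$, $h\in H$, be independent with a smooth density supported in $[0,1]$. For $0<\eta<1$ put

$$\Phi(u,z)=E\,V\big(u+\eta\xi_0,\ (z_he^{\eta\xi_h})_h\big).$$

Then $\Phi$ is concave in $z$ and $V\le\Phi\le eC_H(u+\eta)|z|$. It is a convolution in the variables $(u,\log z)$. It is thus smooth, and each of its derivatives in those variables is $O_{H,\eta}(|z|)$ for $u\le2$.

Averaging Eq. 13 gives the same inequality for $\Phi$, with $c$ replaced by $e^\eta c$. We have $EL_h=1$ and $E(L_h-1)(L_{h'}-1)=\delta h^\top\Sigma(p)h'+O(\delta^2)$. Letting $\delta\to0$ yields, for every $p$,

$$\partial_u\Phi+\tfrac12\mathrm{tr}\big(Q\Sigma(p)\big)\le e^\eta c(p,z),\qquad Q=-\sum_{h,h'}z_hz_{h'}\frac{\partial^2\Phi}{\partial z_h\partial z_{h'}}\,hh'^\top. \tag{14}$$

By concavity $Q\succeq0$. Also $\mathrm{tr}\,Q=O_{H,\eta}(|z|)$.

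**B.3. Comparison with a population.** Let $\kappa=N_*$ for an inheritance system and $\kappa=N$ for a breeder. Put $\theta=(\kappa T)^{-1/2}$ and consider the environments $s=\theta h$, $h\in H$. Adding a constant to all coordinates changes nothing, so these are admissible for large $T$. Fix $z$ with $|z|=1$.

Divide time into $m=\lfloor T/b\rfloor$ blocks of fixed length $b$, and put $\delta=b/T=\kappa b\theta^2$. For an inheritance system, let $\mathcal F_j$ be generated by the states of the whole population in generations $1,b+1,\dots,jb+1$. These form a Markov chain in every environment. For a breeder, let $\mathcal F_j$ be the complete record of the first $j$ blocks, including its random seed.

Let $Z_{j,h}$ be $z_h$ times the likelihood ratio of $\mathcal F_j$ under $\theta h$. This is a martingale under neutrality, with $Z_0=z$. By Eq. 8,

$$Z_{j+1,h}=Z_{j,h}\big(1+\theta h\cdot\hat U_j+O(\theta^2)\big),$$

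where $\hat U_j$ is bounded in terms of $N$ and $b$. Let $\bar p_j$ be the neutral expected composition given $\mathcal F_j$, averaged over the next block. Then

$$E_0[\hat U_j\hat U_j^\top\mid\mathcal F_j]\preceq\kappa b\,\Sigma(\bar p_j)+C_N\sqrt b\ \mathrm{Id}. \tag{15}$$

For an inheritance system this is Lemma 1. For a breeder it follows from A.1 and concavity.

Put $\Phi_j=\Phi(1-j\delta,Z_j)$ and expand $\Phi_{j+1}$ to first order in time and second order in $Z$. The term linear in $Z_{j+1}-Z_j$ has conditional mean zero. Eqs. 14 and 15 give

$$E_0[\Phi_{j+1}\mid\mathcal F_j]\ge\Phi_j-\delta e^\eta c(\bar p_j,Z_j)-\big(C_1\delta b^{-1/2}+C_2\theta^3\big)|Z_j|.$$

Here $C_1$ depends only on $N,H,\eta$, and $C_2$ also depends on $b$. Sum over $j$, using $E_0|Z_j|=1$, $m\theta^3\to0$ and $1-m\delta\to0$:

$$e^\eta\sum_{j<m}\delta\,E_0c(\bar p_j,Z_j)\ge V(1,z)-eC_H\eta-C_1b^{-1/2}-o(1). \tag{16}$$

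Under $\theta h$, the regret of one generation is nonnegative and equals $\theta\Delta(h,x^t)+O(\theta^2)$. The likelihood ratio of a block is $1+O(\theta)$. The expected regret of the next block given $\mathcal F_j$ is therefore $b\theta\Delta(h,\bar p_j)+O(\theta^2)$. Changing measure,

$$\sum_hz_hR^T(\theta h)\ge T\theta\sum_{j<m}\delta\,E_0c(\bar p_j,Z_j)-O(1).$$

All errors are uniform over learners, and $T\theta=\sqrt{T/\kappa}$. Insert Eq. 16 and let $T\to\infty$, then $b\to\infty$, then $\eta\to0$. Taking the supremum over $H$ and $z$ gives

$$\liminf_{T\to\infty}\ \mathcal R^T\big/\sqrt{T/\kappa}\ \ge v_n$$

for both classes of learner. ∎

### C. Attaining the Lower Bound

**C.1. Agreement through common ancestry.** Put $w=\lceil N\log(N^2T^3)\rceil$, so that $N^2\lambda^w\le T^{-3}$.

A *protocol* divides time into at most $T$ phases with fixed boundaries. In each phase, all individuals follow a common instruction. It specifies a Markov chain of labels, started afresh and run independently along the branches of the genealogy, and the type that each label expresses.

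A phase may be *read* if it is followed by $w$ generations in which all types are drawn independently from one common distribution. After those generations, one newborn is sampled uniformly. The reading is the sequence of labels its ancestors bore during the phase. Instructions may depend on a random seed and on the readings already taken.

**Lemma 2.** *(a) Given the history at the start of a phase, its reading is distributed as the labels on the ancestral line of a uniform member of the generation just after the phase. (b) For every protocol there is an inheritance system whose regret differs from that of the protocol by at most $2\sigma/T$, for all sequences $s^t\in[0,\sigma]^n$.*

*Proof.* Condition on the history up to the birth of the first of the $w$ generations, and on their common distribution. The next $w$ parent maps are independent, and their laws are invariant under relabeling the parents. The sampled individual's ancestor in that first generation is therefore uniform, which proves (a).

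In each of these generations, two lineages merge with probability $E\sum_a\pi_a^2\ge1/N$, where $\pi_a$ is the probability of choosing parent $a$. Except with probability $N^2\lambda^w$, the whole population then descends from one individual and carries the same record of the phase.

Now let each heritable state contain a clock, the founder's seed and the labels of its ancestors. Let each individual compute instructions from its own record. This is a blind inheritance system. It can be coupled with the protocol until some reading fails to be unanimous, an event of probability at most $T^{-2}$. Realized regret has absolute value at most $\sigma T$, which proves (b). ∎

It is thus enough to construct a protocol. In the rest of this appendix the environment is constant, and each phase that is read is followed by $w$ generations in which everyone expresses type 1. There are $O(\log T)$ such waits, and together they cost $O(\log^2T)$. Each generation contributes nonnegative regret, so we may bound the regret of a schedule that runs past time $T$ and then truncate it.

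**C.2. Removing clearly inferior types.** We first use successive elimination (17). Suppose types are drawn independently and uniformly from $\{i,j\}$ in each of several generations. The types on the ancestral line are then independent. Indeed, the position of the line in generation $t+1$ depends only on later generations, and these are independent of the types in generation $t$ and of the parent map into it. Each ancestral type equals $i$ with probability $\psi(s_i-s_j)$, where

$$\psi(d)=E\,\frac{Xe^d}{1-X+Xe^d},\qquad NX\sim\mathrm{Bin}(N,\tfrac12).$$

We have $\psi(0)=\frac12$, and $\psi'\ge a$ on $[-\sigma,\sigma]$ for some $a=a(N,\sigma)>0$.

Call $\max_js_j-s_i$ the *gap* of type $i$. Put $\tau_k=4^k/\sqrt T$ and $m_k=\lceil8^{-k}T\rceil$. Fix a large integer $k_0$, and let $k_1$ be the least integer with $\tau_{k_1+1}\ge\sigma$. Start with all types active, and run phases $k=k_1,k_1-1,\dots,k_0$.

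Phase $k$ devotes $m_k$ generations to each ordered pair $(i,j)$ of distinct types. If both are active, it runs the comparison above. Otherwise everyone expresses some active type. After the reading, $j$ is removed if some comparison $(i,j)$ gave a fraction of type-$i$ ancestors above $\frac12+a\tau_k/2$. If this would remove every active type, none is removed.

Say that phase $k$ *fails* if some such fraction differs from its mean by more than $a\tau_k/4$. By Hoeffding's inequality this has probability at most $2n^2e^{-a^22^k/8}$. If no phase up to and including phase $k$ fails, then a best type is still active and all active gaps are at most $\tau_k$.

Hence, if no earlier phase has failed, phase $k$ costs at most $n^2m_k\tau_{k+1}$. If it is the first to fail, all later generations other than waits cost at most $T\tau_{k+1}$ in total. For large $T$ we have $m_k\le2\cdot8^{-k}T$. The expected cost of elimination and of all failures is therefore at most

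$$\sqrt T\sum_{k\ge k_0}\Big(8n^22^{-k}+2n^24^{k+1}e^{-a^22^k/8}\Big). \tag{17}$$

Given $\epsilon>0$, choose $k_0$ so that this is at most $\epsilon\sqrt{T/N}$.

Now let $\kappa=N_*$ for selection and $\kappa=N-1$ for the breeder, and put $\theta=(\kappa T)^{-1/2}$. From here on we use $n$ labels, with label $i$ expressing type $\pi(i)$, where $\pi$ maps onto the final active set. If no phase failed, the labels have log fitnesses $\max_js_j+\theta h_i$, where

$$h\in[-M,0]^n,\qquad\max_ih_i=0,\qquad M=4^{k_0}\sqrt\kappa.$$

Below, $x^t$, $U$ and $\zeta_t$ refer to labels.

**C.3. The ancestral tally is a Gaussian observation.**

**Lemma 3.** *Fix $p$ and $\delta>0$, let $\theta=(N_*T)^{-1/2}$, and let $h_T\to h$. Run the switching system for $b=\lceil\delta T\rceil$ generations in the environment $\theta h_T$. Then*

$$Y=\theta\,\frac{\lambda}{1+\lambda}\sum_{t=1}^b\zeta_t$$

*converges in law to $\mathcal N\big(\delta\Sigma(p)h,\ \delta\Sigma(p)\big)$.*

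*Proof.* Call a generation a renewal if all its members have the same parent and all redraw their labels. Under neutrality, renewals occur independently with a fixed positive probability. They cut the history into independent, identically distributed cycles of geometric length.

Within a complete cycle, the ancestral line is the ancestry of the common parent at its end. The contributions of a cycle to $\sum\zeta_t$, $\sum U_t$ and $\sum\Sigma(x^t)$ thus depend only on that cycle. They are bounded by a constant times its length, and the first two sums are centered.

By the central limit theorem for regenerative sums (ref. 18, Section VI.3), $(Y,\theta U)$ is asymptotically a centered normal vector, and its covariances converge to those of the limit. By the corresponding law of large numbers, $\theta^2N\sum_t\Sigma(x^t)$ converges in probability to the limiting covariance of $\theta U$. Eq. 7 then shows that the log likelihood ratio is asymptotically normal, jointly with $Y$, with mean equal to minus half its variance.

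Under this condition, Le Cam's third lemma (ref. 19, Example 6.7) says that $Y$ is asymptotically normal under the alternative. Its limiting covariance is unchanged, and its limiting mean is $\lim\mathrm{Cov}_0(Y,\theta U)\,h$.

By Eq. 11, $Y=\theta E_0[U\mid\text{line}]+O(\theta)$. Hence $\mathrm{Cov}_0(Y)$ and $\mathrm{Cov}_0(Y,\theta U)$ both have the same limit as $\theta^2\mathrm{Cov}_0(E_0[U\mid\text{line}])$. By the upper and lower bounds in A.2, this limit is $\delta\Sigma(p)$. ∎

For the breeder, draw labels independently from $p$ in every generation and use $Y=\theta U$ with $\kappa=N-1$. The same proof applies with cycles of length one, since $E_0U_tU_t^\top=(N-1)\Sigma(p)$.

**C.4. Completion of the proof of Theorem 2.** Take a Gaussian strategy satisfying Eq. 12. When it chooses $p_j$ for a stage of length $\delta_j$, run a phase of $\lceil\delta_jT\rceil$ generations with composition $p_j$ as in C.3. Report to the strategy the statistic $Y$ plus independent $\mathcal N(0,\eta\Sigma(p_j))$ noise taken from the seed. For selection, $Y$ is a function of the reading, so this is a protocol.

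Let $h_T\to h$ in $[-M,0]^n$. The statistic $Y$ lies in the range of $\Sigma(p_j)$, on which the noise has a bounded continuous density. By Lemma 3 and Scheffé's lemma, for each fixed $p_j$ the report converges in total variation to $\mathcal N(\delta_j\Sigma(p_j)h,(\delta_j+\eta)\Sigma(p_j))$. The distance of this law from that of the Gaussian game tends to zero with $\eta$, uniformly in $p_j$ and $h$.

Couple the stages one at a time, and apply dominated convergence under the law of the Gaussian game. For $\eta$ small enough, independently of $h$,

$$\limsup_{T\to\infty}E\sum_j\delta_j\Delta(h_T,p_j)\le\rho(h)+\epsilon.$$

By Jensen's inequality, a generation costs at most $\theta\Delta(h_T,x^t)$. Within a switching phase, given $p_j$,

$$Ex^{t+1}-p_j=\lambda(Ex^t-p_j)+O(\theta),$$

so $Ex^t=p_j+O(\theta)$. For the breeder, $Ex^t=p_j$. These phases therefore cost at most

$$T\theta\,E\sum_j\delta_j\Delta(h_T,p_j)+O(1).$$

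Every sequence in $[-M,0]^n$ has a convergent subsequence, so the resulting asymptotic bound is uniform in $h_T$. Adding Eq. 17, the waits and the error in Lemma 2 gives

$$\limsup_{T\to\infty}\ \mathcal R^T\big/\sqrt{T/\kappa}\ \le\min(v_n+\epsilon,M)+2\epsilon.$$

Together with B.3, this shows that $v_n$ is finite. Letting $\epsilon\to0$ proves Eqs. 4 and 5. ∎

### D. Changing Environments

**Lemma 4.** *Let $s\in[0,\sigma]^n$ with $e^\sigma\le(N-1)^2$. Suppose a generation draws its types independently from a positive vector $p$. Let $q_i$ be the probability that a given offspring has a parent of type $i$. Then $q_i\le e^\sigma p_i$ and*

$$s_i-E\log\bar W\le\lambda^{-1}(q_i/p_i-1).$$

*Proof.* The first claim holds because no parent is chosen with probability above $e^\sigma/N$. For the second, let $\bar W_-$ be the mean fitness of $N-1$ of the individuals, and put $r=e^{s_i}/\bar W_-\le(N-1)^2$. By symmetry, $q_i/p_i=E[Nr/(r+N-1)]$. Hence

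$$\lambda^{-1}(q_i/p_i-1)=E\,\frac{N(r-1)}{r+N-1}.$$

The function $N(r-1)/(r+N-1)-\log r$ vanishes at $r=1$, and its derivative has the sign of $(r-1)\big((N-1)^2-r\big)$. It is therefore nonnegative for $0<r\le(N-1)^2$. So the right side above is at least $s_i-E\log\bar W_-$.

Finally, $\bar W$ is the average of the $N$ leave-one-out means. By concavity, $E\log\bar W\ge E\log\bar W_-$. ∎

**Proof of Theorem 3.** We may assume that $T$ is large. Use phases of length $w$, and put $\gamma=\sqrt{w/T}$ and $\beta=4(e^\sigma+1)\gamma^2$. In phase $k$, all types are drawn independently from $p^{(k)}$. Each phase can thus be read at the end of the next one. Let $F^{(k)}$ be the vector of type frequencies in the reading of phase $k$. Take $p^{(1)}$ and $p^{(2)}$ uniform, and set

$$p^{(k+2)}=(1-\gamma-n\beta)\,p^{(k)}+\gamma F^{(k)}+\beta\mathbf 1.$$

This is reinforcement of ancestral types (12, 13), with a small correction of the kind used in linear bandit updates (20). By induction, $p_i^{(k)}\ge\beta/(\gamma+n\beta)$.

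Fix $i$, condition on the start of phase $k$, and drop the index $k$. We have $p_i^{(k+2)}/p_i=1+y$, where

$$y=\gamma(F_i/p_i-1)+\beta(1/p_i-n)\ge-\tfrac12.$$

By Lemmas 2(a) and 4, $EF_i^2\le EF_i\le e^\sigma p_i$. Therefore, for large $T$,

$$Ey^2\le\frac{2\gamma^2(e^\sigma+1)}{p_i}+\frac{2n^2\beta(\gamma+n\beta)}{p_i}\le\frac{\beta}{p_i}.$$

Since $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$,

$$\gamma\,E(F_i/p_i-1)\le E\log\big(p_i^{(k+2)}/p_i\big)+n\beta.$$

By the same two lemmas, the expected regret of the phase against type $i$ is at most $(w/\lambda)\,E(F_i/p_i-1)$.

Sum over the complete phases, extending the environment neutrally beyond $T$ to define the last readings. The logarithms telescope separately over odd and even phases, and their total is at most $2\log n$. The regret against type $i$ is thus at most

$$\frac{w}{\lambda\gamma}\Big(2\log n+\frac{n\beta T}{w}\Big)+\sigma w=O\big(\sqrt{wT}\big)=O\big(\sqrt{T\log T}\big).$$

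Lemma 2(b) turns this protocol into an inheritance system. ∎
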